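# Globally Near-Optimal Memoryless Control of Leavable Minimax Problems with Continuous Value Functions, and Its Price in Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a single memoryless controller can be nearly optimal from all initial states in the leavable, undiscounted minimax problems of symbolic optimal control. We assume a proper metric state space, compact successor sets and upper semi-continuous data. If the value function is continuous where it is finite, the answer is yes, and locally finite quantization of the state suffices.

Giving up memory has a price in overshoot. Suppose in addition that the finite values are bounded, and that controllers with memory can approach them while raising a given size function of the state by at most a constant. If the size may grow from $s$ to $s+\omega(s)$, with $\omega$ non-decreasing and at least four times that constant, then a memoryless controller comes within $O(1/\omega(0)+\int_0^\infty\omega^{-2})$ of the value function. A polyhedral example shows that this order is sharp for every such $\omega$.

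Continuity can be relaxed but not dropped. For one plant on a five-dimensional cube, every finite-state controller has unbounded excess cost, even if it is given a clock.

**Index Terms:** Symbolic control, minimax optimal control, memoryless feedback, uniform near-optimality, overshoot.

## I. Introduction

Reissig and Rungger [1] use finite abstractions to solve optimal control problems for plants

$$x(t+1)\in F(x(t),u(t)).\tag{1}$$

The controller must stop at some finite time, and it seeks to minimize the worst-case sum of non-negative running and terminal costs. The controllers of [1] are memoryless and use quantized states. Their performance $L$ approximates the value function $V$ locally. In particular, if $V$ is finite and continuous on a compact set $K$, a sufficiently precise abstraction yields $L\le V+\varepsilon$ on $K$ [1, Cor. VI.9].

That controller depends on $K$. We ask whether one memoryless controller can satisfy $L\le V+\varepsilon$ *everywhere*, and how far its trajectories must then be allowed to travel.

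With memory, the first question is trivial: record the initial state and apply a controller designed for it. Without memory, the obvious attempts fail. Running costs may vanish, so minimizing in the dynamic programming equation need not lead to stopping. A controller designed for $K$ may leave $K$ and be far from optimal at the states it then visits, since it is free to waste whatever a favorable disturbance has saved. Switching to a controller for a larger set whenever this happens may postpone stopping forever.

*Outline of the Proposed Approach.* We allow such switches but charge a toll for them. The controller for the $l$-th set in an increasing sequence may be used only where its guaranteed cost lies below a threshold, and the thresholds decrease linearly with $l$. Only finitely many controllers are then used, and a switch is refused only if it would save little. The result is a controller that is nearly optimal on an *invariant* set. Controllers with this property can be glued together.

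*Related Work.* For finite problems, exactly optimal memoryless controllers exist [1, Sec. VII-B]. Ornstein [2] proved the existence of uniformly nearly optimal stationary strategies for countable gambling problems with bounded values. His theorem does not extend to leavable Borel problems [3] or to countable stochastic games [4].

The closest results are those of Kiefer, Mayr, Shirmohammadi and Totzke [5] on turn-based stochastic reachability games. With finite branching, uniformly nearly optimal memoryless strategies need not exist, but one bit of memory suffices. With infinite branching, even a clock and finite memory are insufficient. Their counterexamples use random transitions. Our existence theorem covers all countable problems (1) with finite successor sets, so the first of these obstructions has no counterpart here. Memory requirements for mean-payoff and total-payoff games on infinite graphs are studied in [6]. We know of no earlier quantitative relation between near-optimality of memoryless controllers and overshoot.

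Several of our tools have precedents. Gluing with summable losses follows Ornstein's idea, and our prioritized families of open sets resemble patchy feedbacks [7]. In our examples the disturbance offers a menu that contains the controller's current commitment, a device we adapt from Ohlmann [8]. Labeling memory states by extremal accumulated quantities is familiar from lower bounds for approximate counting [9].

*Summary of Contributions.* All results concern problems that satisfy the semi-continuity and compactness hypothesis (A1) below.

Firstly, if $V$ is continuous where it is finite, globally $\varepsilon$-optimal memoryless symbolic controllers exist (Theorem V.1). Memoryless controllers also exist if the jumps of $V$ are bounded away from zero (Corollary V.2).

Secondly, for bounded continuous $V$ and constant overshoot with memory, we determine the worst-case trade-off between performance and overshoot without memory, up to an absolute constant factor (Theorems V.3 and VI.1). In our example, an optimal controller with memory at most doubles a coordinate $r$ of the state. Nearly optimal memoryless controllers can limit its amplification to $O(2^{(\log_2r)^\alpha})$ if and only if $\alpha>1/2$.

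Thirdly, for general discontinuous $V$, no finite amount of memory suffices, even with a clock (Theorem VI.3).

## II. Preliminaries

We use the setting of [1]. An *optimal control problem* $(X,U,F,G,g)$ consists of non-empty sets $X$ and $U$, a map $F\colon X\times U\rightrightarrows X$ with non-empty values, and costs $G\colon X\to[0,\infty]$ and $g\colon X\times X\times U\to[0,\infty]$.

A *controller* has a state $z$, which starts in a prescribed set, and obeys an inclusion

$$(z(t+1),u(t),v(t))\in H(z(t),x(t)),$$

where $H$ has non-empty values and $v(t)\in\{0,1\}$. It is *static*, or memoryless, if it has only one state. The first time $T$ with $v(T)=1$ is the *stopping time*. A closed-loop solution costs

$$G(x(T))+\sum_{t<T}g(x(t),x(t+1),u(t)),$$

or $\infty$ if it never stops. The supremum of the costs of solutions from $p$ is $L(p)$. The infimum of $L(p)$ over all controllers is $V(p)$.

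Define

$$P(W)(p)=\min\Big\{G(p),\ \inf_{u\in U}\sup_{q\in F(p,u)}\big(g(p,q,u)+W(q)\big)\Big\}.$$

We abbreviate upper semi-continuous by u.s.c. A metric space is *proper* if its closed balls are compact.

**(A1)** $X$ is a proper metric space, $U$ is a metric space, $F$ is compact-valued, and $F$, $G$ and $g$ are u.s.c.

This is the hypothesis of the convergence results in [1], except that $U$ need not be compact.

**II.1 Theorem** ([1, Th. IV.1, Cor. IV.2]). *We have $P(V)=V$, and $W\le P(W)$ implies $W\le V$ for every $W\colon X\to[0,\infty]$. Under (A1), $V$ is u.s.c. and $P^T(G)$ decreases pointwise to $V$ as $T\to\infty$.*

We write $D=\{p\mid V(p)<\infty\}$. This set is open under (A1).

## III. Global Performance and Overshoot

**III.1 Definition.** The *gap* of a controller is $\sup_{p\in D}(L(p)-V(p))$.

A *feedback law* is a map $\kappa\colon X\to U\cup\{\mathrm{stop}\}$, regarded as a static controller. It is *symbolic* if for every compact $K\subseteq D$ there are finitely many open balls such that, for $p\in K$, the value $\kappa(p)$ depends only on which of these balls contain $p$.

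Our existence theorem uses the following hypothesis, which permits hard constraints and any behavior of $V$ at the boundary of $D$.

**(A2)** The restriction of $V$ to $D$ is continuous.

A *size function* is a continuous map $\nu\colon D\to\mathbb R_+$ whose sublevel sets $D_s=\{p\in D\mid\nu(p)\le s\}$ are compact.

**III.2 Definition.** Let $\omega\colon\mathbb R_+\to(0,\infty)$ be non-decreasing. A controller has *overshoot at most $\omega$* if, for every $s\ge0$, every closed-loop solution starting in $D_s$ stays in $D_{s+\omega(s)}$ up to and including its stopping time.

To isolate the effect of memory, we consider problems in which controllers with memory need only constant overshoot.

**(A3)** There are a size function $\nu$ and constants $B,\lambda>0$ with the following properties. We have $V\le B$ on $D$. For every $p\in D$ and $b>V(p)$, some controller satisfies $L(p)<b$ and keeps all solutions from $p$ in $D_{\nu(p)+\lambda}$ up to and including their stopping times.

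For $D=\mathbb R^n$ and $\nu(x)=\log(1+\|x\|)$, the last requirement is a linear bound on $1+\|x(t)\|$ in terms of $1+\|x(0)\|$.

## IV. Finite Certificates of Closed-Loop Performance

Throughout this section we assume (A1).

### A. Local certificates

**IV.1 Definition.** A *patch* is a triple $(O,b,\xi)$, where $O$ is an open ball with closure in $D$, $b\in\mathbb R_+$ is its *bound*, and $\xi\in U\cup\{\mathrm{stop}\}$ is its *action*. A finite set $\mathcal P$ of patches is a *patchwork* if the following holds whenever $(O,b,\xi)\in\mathcal P$ and $p\in O$:

1. If $\xi=\mathrm{stop}$, then $G(p)\le b$.
2. If $\xi\in U$ and $q\in F(p,\xi)$, then some $(O',b',\xi')\in\mathcal P$ satisfies $q\in O'$ and $g(p,q,\xi)+b'<b$.

Finite unions of patchworks are patchworks. Since $b'<b$ in condition 2, deleting all patches whose bounds exceed a given number also leaves a patchwork.

The *support* of $\mathcal P$ is the union of its balls. For $p$ in the support, select the patch with the least bound among those containing $p$, breaking ties by a fixed order. Denote its bound by $W_{\mathcal P}(p)$ and its action by $\kappa_{\mathcal P}(p)$. Off the support, put $W_{\mathcal P}=\infty$ and $\kappa_{\mathcal P}=\mathrm{stop}$.

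At each $p$ in the support, either $\kappa_{\mathcal P}$ stops and $G(p)\le W_{\mathcal P}(p)$, or

$$g(p,q,\kappa_{\mathcal P}(p))+W_{\mathcal P}(q)<W_{\mathcal P}(p)\quad\text{for all }q\in F(p,\kappa_{\mathcal P}(p)).\tag{2}$$

As $W_{\mathcal P}$ takes finitely many values, every solution from $p$ stops, at a cost of at most $W_{\mathcal P}(p)$. Hence

$$V\le W_{\mathcal P}.\tag{3}$$

For open $Y\subseteq D$, let $V^Y$ be the value function obtained on replacing $G(p)$ and $g(p,\cdot,\cdot)$ by $\infty$ for all $p\notin Y$. The modified problem satisfies (A1). Moreover, $V^D=V$: each $P^T(G)$ is already infinite off $D$, so the two value iterations coincide.

The next lemma is the counterpart for patchworks of the local approximation result in [1].

**IV.2 Lemma.** *Assume (A2). Let $Y\subseteq D$ be open, let $K\subseteq Y$ be compact with $V^Y=V$ on $K$, and let $\delta>0$. Then some patchwork $\mathcal P$ satisfies $W_{\mathcal P}\le V+\delta$ on $K$, and the closure of its support is a compact subset of $Y$.*

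*Proof.* All balls below are chosen with closure in $Y$. Let $V_T$ be the $T$-th value iterate of the modified problem. We show by induction on $T$ that if $V_T(p)<b<\infty$, then some patchwork has a patch with bound $b$ containing $p$. Note that $V_T(p)<\infty$ implies $p\in Y$.

If $G(p)<b$, a single stopping patch suffices, since $G$ is u.s.c. This covers $T=0$. Otherwise $T\ge1$, and there is $u\in U$ with $g(p,q,u)+V_{T-1}(q)<b$ for all $q\in F(p,u)$. For each such $q$ choose $b_q$ with

$$V_{T-1}(q)<b_q<b-g(p,q,u).$$

By induction, some patchwork $\mathcal P_q$ has a patch $(O_q,b_q,\xi_q)$ with $q\in O_q$. As $g$ is u.s.c., there are open neighborhoods $N_q$ of $p$ and $N_q'\subseteq O_q$ of $q$ such that $g(\cdot,\cdot,u)+b_q<b$ on $N_q\times N_q'$.

Finitely many $N_q'$ cover $F(p,u)$. As $F$ is u.s.c., they also cover $F(O,u)$ for some ball $O$ around $p$ that lies in the corresponding sets $N_q$. Adding $(O,b,u)$ to the union of the corresponding $\mathcal P_q$ completes the induction.

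By Theorem II.1, this applies to every $p\in K$ with $b=V(p)+\delta/2$. By (A2), the resulting patchwork has $W_{\mathcal P}\le V+\delta$ near $p$. A finite union of these patchworks proves the lemma. ∎

### B. Near-optimality on invariant sets

The support of a patchwork is invariant up to the stopping time, but Lemma IV.2 guarantees near-optimality only on a part of it. The toll construction removes this defect.

**IV.3 Lemma.** *Let $K\subseteq D$, $n\in\mathbb N$ and $\delta>0$, with $V\le n\delta$ on $K$. Let $\mathcal P_1,\dots,\mathcal P_n$ be patchworks such that $W_{\mathcal P_1}\le V+\delta$ on $K$, and $W_{\mathcal P_{l+1}}\le V+\delta$ on the support of $\mathcal P_l$ for $l<n$. Then there is a patchwork $\mathcal Q\subseteq\bigcup_l\mathcal P_l$ whose support contains $K$ and which satisfies $W_{\mathcal Q}\le V+2\delta$ on its entire support.*

*Proof.* Put

$$\mathcal Q=\bigcup_{l=1}^n\{(O,b,\xi)\in\mathcal P_l\mid b\le(n+2-l)\delta\}.$$

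This is a patchwork. Its support contains $K$, because $W_{\mathcal P_1}\le(n+1)\delta$ there.

Let $p$ be in the support, and let $b=W_{\mathcal Q}(p)$ be attained by a patch from the $l$-th set of the union. Suppose that $b>V(p)+2\delta$. Then $b>2\delta$, so $l<n$. Hence $p$ lies in a patch of $\mathcal P_{l+1}$ with bound

$$b'\le V(p)+\delta<b-\delta\le(n+1-l)\delta.$$

That patch belongs to $\mathcal Q$, which contradicts the minimality of $b$. ∎

**IV.4 Lemma.** *Let $\mathcal Q_1,\mathcal Q_2,\dots$ be patchworks whose supports $S_j$ cover $D$, and let $W_{\mathcal Q_j}\le V+\varepsilon_j$ on $S_j$, where $\varepsilon_j>0$. Then some symbolic feedback law has gap at most $\sum_j\varepsilon_j$ and keeps every solution from $S_j$ in $S_1\cup\dots\cup S_j$ up to and including its stopping time.*

*Proof.* For $p\in D$, let $j(p)$ be the least $j$ with $p\in S_j$, and put

$$\kappa(p)=\kappa_{\mathcal Q_{j(p)}}(p),\qquad \Phi(p)=W_{\mathcal Q_{j(p)}}(p)+\sum_{i<j(p)}\varepsilon_i.$$

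Let $\kappa$ stop off $D$. Each compact subset of $D$ is covered by finitely many $S_j$, so $\kappa$ is symbolic.

Let $j=j(p)$, $\kappa(p)\in U$ and $q\in F(p,\kappa(p))$. By (2), $j(q)\le j$. If $j(q)<j$, then (3) gives

$$\Phi(q)\le V(q)+\sum_{i\le j(q)}\varepsilon_i\le W_{\mathcal Q_j}(q)+\sum_{i<j}\varepsilon_i.$$

If $j(q)=j$, the outer two expressions are equal. In both cases, (2) yields $g(p,q,\kappa(p))+\Phi(q)<\Phi(p)$.

The function $\Phi$ takes finitely many values on $S_1\cup\dots\cup S_j$, so every solution from $p$ stops. Also $G\le\Phi$ at stopping states in $D$. Thus $L\le\Phi\le V+\sum_i\varepsilon_i$ on $D$. ∎

## V. Main Results

### A. Existence of globally near-optimal static controllers

**V.1 Theorem.** *Assume (A1) and (A2). For every $\varepsilon>0$ there is a symbolic feedback law with gap at most $\varepsilon$.*

*Proof.* The open subset $D$ of the proper space $X$ is a union of compact sets $K_1,K_2,\dots$. Fix $j$, put $\delta=2^{-j-1}\varepsilon$, and choose $n$ with $V\le n\delta$ on $K_j$.

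Apply Lemma IV.2 with $Y=D$ a total of $n$ times: first to $K_j$, and then each time to the closure of the support just obtained. Lemma IV.3 yields a patchwork $\mathcal Q_j$ whose support contains $K_j$ and which satisfies $W_{\mathcal Q_j}\le V+2^{-j}\varepsilon$ on that support. Now apply Lemma IV.4. ∎

No positive lower bound on $g$ and no upper bound on $V$ is needed. If we do not insist on a symbolic law, certain discontinuities can be admitted as well.

**V.2 Corollary.** *Assume (A1). Let $0=\gamma_0<\gamma_1<\dots$ tend to infinity, and suppose that the restriction of $V$ to each layer $Y_k=\{\gamma_k\le V<\gamma_{k+1}\}$ is continuous. Then for every $\varepsilon>0$ there is a feedback law with gap at most $\varepsilon$.*

*Proof.* By Berge's theorem [1, Th. A.2], the function

$$Q(p,u)=\sup_{q\in F(p,u)}\big(g(p,q,u)+V(q)\big)$$

is u.s.c. Fix $k$. We define an auxiliary problem whose state space $X'$ is the closed set $\{V\ge\gamma_k\}$ together with an isolated point $*$. That point is absorbing and has zero costs. For $p\ne*$ put

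$$F'(p,u)=(F(p,u)\cap X')\cup\{*\}.$$

For $p\in Y_k$ retain the original costs, and put $g'(p,*,u)=Q(p,u)$. Where $V(p)\ge\gamma_{k+1}$, make the running and terminal costs infinite. This problem satisfies (A1). Let $V'$ be its value function.

Because $*$ is always a successor, $V'\ge\min\{G,\inf_uQ(\cdot,u)\}=V$ on $Y_k$. Conversely, we claim that $V'(p)\le P^T(G)(p)$ whenever $p\in Y_k$ and $P^T(G)(p)<\gamma_{k+1}$. As $V'\le G$ on $Y_k$, this holds for $T=0$. For the induction step, let $u$ satisfy

$$R:=\sup_{q\in F(p,u)}\big(g(p,q,u)+P^{T-1}(G)(q)\big)<\gamma_{k+1}.$$

Then $Q(p,u)\le R$, and the induction hypothesis applies to all $q\in F(p,u)\cap X'$. So $V'(p)\le R$, which proves the claim. Consequently $V'=V$ on $Y_k$, and the auxiliary problem satisfies (A2).

Theorem V.1 gives a law for the auxiliary problem with gap at most $\varepsilon_k=2^{-k-1}\varepsilon$. Use this law on $Y_k$, for each $k$, and stop off $D$.

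While a solution from $p\in Y_k$ stays in $X'$ and has not stopped, it is part of an auxiliary solution of finite cost. It therefore either stops in $Y_k$, at cost at most $V(p)+\varepsilon_k$, or passes from $Y_k$ to a state $q$ in a lower layer. In the second case, replacing $q$ by $*$ shows that the accumulated cost plus $V(q)$ is at most $V(p)+\varepsilon_k$. Induction on $k$ completes the proof. ∎

The corollary applies with $\gamma_k=k\gamma$ if there is $\gamma>0$ such that, at every $p\in D$, each cluster value of $V$ either equals $V(p)$ or is at most $V(p)-\gamma$.

### B. Trading overshoot for performance

For non-decreasing $\omega\colon\mathbb R_+\to(0,\infty)$, define

$$I(\omega)=\frac1{\omega(0)}+\int_0^\infty\frac{ds}{\omega(s)^2}.$$

**V.3 Theorem.** *Assume (A1)–(A3), and let $\omega\ge4\lambda$ be non-decreasing. Then there is a symbolic feedback law with overshoot at most $\omega$ and gap at most $32\lambda B\,I(\omega)$.*

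*Proof.* Put $s_0=0$ and, for $j\ge1$,

$$w_j=\omega(s_{j-1}),\qquad s_j=s_{j-1}+\frac{w_j}2,\qquad n_j=\Big\lfloor\frac{w_j}{4\lambda}\Big\rfloor\ge\frac{w_j}{8\lambda}.$$

Then $s_j\to\infty$. By (A3), Lemma IV.2 applies to $K=D_s$ and $Y=\{\nu<s+2\lambda\}$ for every $s\ge0$. Use it with $\delta=B/n_j$ and $s=s_j+2\lambda(l-1)$, for $l=1,\dots,n_j$. Lemma IV.3 then yields a patchwork $\mathcal Q_j$ whose support $S_j$ satisfies

$$D_{s_j}\subseteq S_j\subseteq D_{s_j+2\lambda n_j}\subseteq D_{s_{j-1}+w_j},$$

and for which $W_{\mathcal Q_j}\le V+16\lambda B/w_j$ on $S_j$.

Take the law from Lemma IV.4. If $s_{j-1}\le s\le s_j$, solutions from $D_s$ stay in $D_{s_{j-1}+w_j}\subseteq D_{s+\omega(s)}$. So the overshoot is at most $\omega$.

It remains to show that $\sum_j1/w_j\le2I(\omega)$. By the inequality of arithmetic and geometric means and the monotonicity of $\omega$,

$$\frac2{w_{j+1}}\le\frac1{w_j}+\frac{w_j}{w_{j+1}^2}\le\frac1{w_j}+2\int_{s_{j-1}}^{s_j}\frac{ds}{\omega(s)^2}.$$

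Summing over $j\le N$ gives $\sum_{j=2}^{N+1}1/w_j\le1/w_1+2\int_0^\infty\omega^{-2}$. Add $1/w_1$ and let $N\to\infty$. ∎

## VI. Examples and Lower Bounds

In both examples the state displays two contracts, each consisting of a debt and a time limit, and the input selects one of them. The disturbance then collects part of the selected debt and displays the remaining contract next to an arbitrary new one. The state does not reveal which of the two is the old one.

### A. Sharpness of the overshoot bound

Let $X=[0,1]^3\times\mathbb R_+$, with states $x=(c,y_0,y_1,r)$, and let $U=\{0,1\}$. Put

$$E(y,\rho)=\{x'\in X\mid c'+y_j'\le y\text{ and }4^jr'\le\rho\text{ for some }j\in\{0,1\}\},$$

and define

$$F(x,u)=E(y_u,4^ur/2),\qquad g(x,x',u)=c,\qquad G(x)=\begin{cases}c+\min\{y_0,y_1\},&r<1/2,\\ \infty,&\text{otherwise.}\end{cases}\tag{4}$$

We use the size function $\nu(x)=\log_2\max\{r,1\}$.

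**VI.1 Theorem.** *Problem (4) has the value function $V(x)=c+\min\{y_0,y_1\}$ and satisfies (A1)–(A3) with $B=2$ and $\lambda=1$. For every non-decreasing $\omega\ge4$, every static controller with overshoot at most $\omega$ has gap at least $I(\omega)/15$.*

*Proof.* The map $F$ is locally bounded and has a closed graph, and $\{r<1/2\}$ is open. So (A1) holds.

Let $W(x)=c+\min\{y_0,y_1\}$. Since $W\le G$ and $(0,y_u,y_u,0)\in F(x,u)$, we have $W\le P(W)$, and hence $W\le V$.

For the converse, consider the following controller with memory. It first selects the smaller debt. Afterwards it selects an index $j$ witnessing the last transition in the definition of $E$, and it stops once $r<1/2$. The quantity $4^{u(t)}r(t)$ is at least halved in each step, so the controller stops and $r(t)\le2r(0)$. Each new value of $c$ is at most the decrease of the selected debt, so the total cost is at most $W(x(0))$. This proves $V=W$, (A2) and (A3).

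Now consider a static controller with overshoot at most $\omega$ and finite gap. Selecting one of its outputs at each state increases neither quantity. We may thus assume that it is a feedback law $\kappa$, with gap $\varepsilon<\infty$. For $n\in\mathbb Z$ and $y\in[0,1]$ put

$$\psi_n(y)=\sup L(E(y,2^n)),\qquad A_n=\int_0^1\psi_n(y)\,dy,\qquad \alpha_n=A_{n+3}-A_{n-2}.$$

The quantity $\psi_n(y)$ is non-decreasing in $n$ and $y$. Since $\max V(E(y,2^n))=y$, we have $y\le\psi_n(y)\le y+\varepsilon$. Therefore

$$\alpha_n\ge0,\qquad\sum_{n\ge0}\alpha_n\le5\varepsilon.\tag{5}$$

If $r=2^n$ with $n\ge-1$, then $\kappa$ cannot stop at $x$, and

$$L(x)=c+\psi_{n+2u-1}(y_u),\qquad u=\kappa(x).\tag{6}$$

Applying (6) to the state $(y'-y,y,y,2^n)\in E(y',2^n)$ gives

$$\psi_n(y')\ge y'-y+\psi_{n-1}(y)\qquad(0\le y\le y'\le1,\ n\ge-1).\tag{7}$$

We next bound the savings that $\kappa$ can refuse. Suppose that $\kappa(0,y,y-\delta,2^n)=0$, where $n\ge0$ and $0<\delta\le y\le1$. This state belongs to $E(y-\delta,2^{n+2})$, so (6) gives $\psi_{n+2}(y-\delta)\ge\psi_{n-1}(y)$. For $y'\in[y-\delta,y]$, two applications of (7) yield

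$$\psi_{n+3}(y')\ge y'-y+\delta+\psi_{n+2}(y-\delta)\ge y'-y+\delta+\psi_{n-1}(y)\ge\delta+\psi_{n-2}(y').$$

Integrating over $y'$ shows that $\alpha_n\ge\delta^2$. Thus

$$\kappa(0,y,y-\delta,2^n)=1\quad\text{whenever }\sqrt{\alpha_n}<\delta\le y\le1.\tag{8}$$

Let $n\ge0$ and $m=\lfloor\omega(n)\rfloor+1$, and suppose that $\sum_{l=n}^{n+m-1}\sqrt{\alpha_l}<1$. Choose numbers $1=\eta_0>\eta_1>\dots>\eta_m\ge0$ with $\eta_t-\eta_{t+1}>\sqrt{\alpha_{n+t}}$ for $t<m$, and put $\eta_{m+1}=\eta_m$. By (8), the states

$$x(t)=(0,\eta_t,\eta_{t+1},2^{n+t}),\qquad 0\le t\le m,$$

begin a closed-loop solution that has not stopped. Its size rises from $n$ to $n+m>n+\omega(n)$, a contradiction. The sum is therefore at least $1$, and the Cauchy–Schwarz inequality gives

$$\sum_{l=n}^{n+m-1}\alpha_l\ge\frac1m.\tag{9}$$

Finally, put $n_1=0$, $m_j=\lfloor\omega(n_j)\rfloor+1$ and $n_{j+1}=n_j+m_j$. By (5) and (9), $\sum_j1/m_j\le5\varepsilon$. Since $\omega(n_j)\ge4m_j/5$,

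$$I(\omega)\le\frac1{\omega(0)}+\sum_j\frac{m_j}{\omega(n_j)^2}\le\Big(\frac54+\frac{25}{16}\Big)\sum_j\frac1{m_j}\le15\varepsilon.\qquad∎$$

Rescaling the costs and $\nu$ turns the lower bound into $\lambda B\,I(\omega)/30$, for any $B,\lambda>0$ and $\omega\ge4\lambda$. So Theorem V.3 is sharp in all three parameters up to an absolute constant factor. In particular, we obtain an integral test.

**VI.2 Corollary.** *Let $\omega\colon\mathbb R_+\to(0,\infty)$ be non-decreasing.*

1. *If $\int_0^\infty\omega^{-2}<\infty$, then for every problem satisfying (A1)–(A3) and every $\varepsilon>0$, some symbolic feedback law has gap at most $\varepsilon$ and overshoot at most $\omega+k$ for some constant $k$.*
2. *If $\int_0^\infty\omega^{-2}=\infty$, then in problem (4) no static controller with finite gap has overshoot at most $k\omega$ for any constant $k$.*

*Proof.* In the first case, $I(\omega+k)\to0$ as $k\to\infty$ by dominated convergence, and Theorem V.3 applies. In the second, enlarge $k$ until $k\omega\ge4$ and apply Theorem VI.1. ∎

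The choice $\omega(s)=(1+s)^\alpha$ gives the threshold $\alpha=1/2$ stated in Section I.

### B. A discontinuous value function for which finite memory fails

Let $X=[0,1]^5$, with states $x=(c,y_0,y_1,r_0,r_1)$, and let $U=\{0,1\}$. Define

$$F(x,u)=\{x'\in X\mid c'+y_j'\le y_u\text{ and }r_j'=r_u^2\text{ for some }j\in\{0,1\}\},$$

$$g(x,x',u)=c,\qquad G(x)=\begin{cases}0,&\min\{r_0,r_1\}<2/3,\\ \infty,&\text{otherwise.}\end{cases}\tag{10}$$

We say that a controller has *at most $M$ states at a time* if, for each $t$, its state $z(t)$ takes at most $M$ values over all closed-loop solutions. This includes time-varying state feedback, as well as controllers with $M$ states and an additional clock.

**VI.3 Theorem.** *Problem (10) satisfies (A1), with $D=\{\min\{r_0,r_1\}<1\}$ and $V\le2$ on $D$. For every $M\in\mathbb N$, every controller with at most $M$ states at a time has infinite gap.*

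*Proof.* The graph of $F$ is compact and the target set is open, so (A1) holds. If $r_0=r_1=1$, the disturbance can maintain this forever, and $V=\infty$. Otherwise, select $u$ with $r_u<1$, and afterwards always select an index witnessing the last transition. This reaches the target at a cost of at most $c+y_u\le2$.

Suppose that a controller with at most $M$ states at a time has finite gap, so that $L$ is bounded on $D$. We may assume that it has a single initial state and that $H$ is single-valued.

*Plays and positions.* Put $\theta_k=2^{-2^{-k}}$ for $k\ge1$. Then $2/3<\theta_k<1$ and $\theta_{k+1}^2=\theta_k$. For integers $d_0,d_1>t$, write

$$\langle c\mid y_0,d_0\mid y_1,d_1\rangle_t=(c,y_0,y_1,\theta_{d_0-t},\theta_{d_1-t}).$$

A *play* is a closed-loop solution, or an initial segment of one, that starts at some $\langle0\mid1,d\mid1,d\rangle_0$ and whose state at each time $t$ has the displayed form. The controller cannot stop during a play, as $G=\infty$ there. Hence there is no infinite play, and the sums of $c$ along plays are uniformly bounded.

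The *position* of a play ending at time $t$ is $(t,z(t+1),y_u,d_u)$, where $u=u(t)$. We call its last two entries the *debt* and the *deadline*. A play in position $(t,z,y,d)$ can be extended by the *move* $\langle c\mid y_0,d_0\mid y_1,d_1\rangle_{t+1}$ exactly if $d_j=d$ and $c+y_j\le y$ for some $j$. The resulting position depends only on $z$ and the move. If $d>t+1$ and $0\le y'\le y$, the *plain move* $\langle y-y'\mid y',d\mid y',d\rangle_{t+1}$ costs $y-y'$ and leads to debt $y'$ and deadline $d$.

For a position $\sigma$, let $R(\sigma)$ consist of the positions reachable from $\sigma$ by zero or more moves that leave the deadline unchanged. Let $N_a(\sigma)$ consist of the positions with debt at least $a$ that are reachable from $R(\sigma)$ by one move. Only finitely many times occur in $N_a(\sigma)$. We call $\sigma$ *$a$-rigid* if the deadlines in $N_a(\sigma)$ are bounded.

*Existence of rigid positions.* We claim that there are $a>0$, a time $t_0$, and a set of $a$-rigid positions at time $t_0$ with debts at least $2a$ and unbounded deadlines.

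Suppose not. The positions at time $0$ have debt $1$ and unbounded deadlines. Given a set of positions with a common time, debts at least $2^{-k}$ and unbounded deadlines, pick a member $\sigma$ that is not $2^{-k-1}$-rigid. Then $N_{2^{-k-1}}(\sigma)$ contains a set of the same kind with $k+1$ in place of $k$. Each position picked is reachable from the previous one by at least one move. This yields an infinite play, a contradiction.

From the set in the claim, choose positions $\sigma_0,\sigma_1,\dots$ with increasing deadlines $e_0<e_1<\dots$ such that

$$e_j\text{ exceeds all deadlines in }N_a(\sigma_i)\text{ whenever }j>i.\tag{11}$$

*Construction of an expensive play.* Fix $n\in\mathbb N$ and put

$$\mathcal T=\{t_0+2,t_0+4,\dots,t_0+2n\},\qquad\Lambda=\{a+ka/(2M)\mid k=1,\dots,2M\}.$$

There are only finitely many possibilities for the sets

$$\Gamma_i=\{(t,z,y)\mid t\in\mathcal T,\ y\in\Lambda,\ (t,z,y,e_i)\in R(\sigma_i)\}.$$

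After passing to a subsequence, which preserves (11), we may assume that all $\Gamma_i$ equal one set $\Gamma$ and that $e_0>t_0+2n+2$.

Let $h(t,z)=\max\{y\mid(t,z,y)\in\Gamma\}$ wherever this is defined. For each $t$, at most $M$ of the $2M$ elements of $\Lambda$ are values of $h(t,\cdot)$. So some $y_*\in\Lambda$ fails to be such a value for at least $n/2$ times $t\in\mathcal T$.

Start from $\sigma_n$ and reach debt $y_*$ by two plain moves. Suppose that at a time $t\in\mathcal T$ the position is $(t,z,y_*,e_i)\in R(\sigma_i)$, with $i\ge1$. Then $h=h(t,z)\ge y_*$, and $(t,z,h,e_{i-1})\in R(\sigma_{i-1})$. The move

$$\langle0\mid h,e_{i-1}\mid y_*,e_i\rangle_{t+1}$$

is legal from both of these positions, and it has the same result from both. By (11), the result cannot have debt $y_*$ and deadline $e_i$. It therefore has debt $h$ and deadline $e_{i-1}$, and it belongs to $R(\sigma_{i-1})$. A plain move of cost $h-y_*$ then leads, at time $t+2$, to a position in $R(\sigma_{i-1})$ with debt $y_*$.

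We perform this round $n$ times. In at least $n/2$ rounds, $h-y_*\ge a/(2M)$. The play thus costs at least $na/(4M)$. As $a$ does not depend on $n$, this contradicts the boundedness of $L$ on $D$. ∎

Problem (10) satisfies the hypotheses of the convergence results in [1]. The theorem shows that those local results cannot in general be made global, by any choice of abstraction or even by using exact state information.

## VII. Summary and Conclusions

Under (A1), continuity of the value function on its effective domain guarantees that a single memoryless symbolic controller is nearly optimal from every initial state. Without a regularity assumption on the value function, finite memory and a clock may fail to keep the excess cost bounded. Under (A1)–(A3), the least gap that memoryless controllers can guarantee with overshoot $\omega\ge4\lambda$ is of order $\lambda B\,I(\omega)$ in the worst case.

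Our constructions use knowledge of $V$, so they are existence results rather than algorithms. Both examples have non-convex successor sets. We have not settled whether the same lower bounds occur for the sampled systems with additive disturbances considered in [1, Sec. VII].

## References

[1] G. Reissig and M. Rungger, "Symbolic optimal control," *IEEE Trans. Automat. Control*, vol. 64, 2019. arXiv:1709.07333.

[2] D. Ornstein, "On the existence of stationary optimal strategies," *Proc. Amer. Math. Soc.*, vol. 20, 1969.

[3] D. Blackwell and S. Ramakrishnan, "Stationary plans need not be uniformly adequate for leavable, Borel gambling problems," *Proc. Amer. Math. Soc.*, vol. 102, 1988.

[4] A. S. Nowak and T. E. S. Raghavan, "Positive stochastic games and a theorem of Ornstein," in *Stochastic Games and Related Topics*. Kluwer, 1991.

[5] S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke, "Strategy complexity of reachability in countable stochastic 2-player games," arXiv:2203.12024.

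[6] S. Bose, R. Ibsen-Jensen, D. Purser, P. Totzke, and P. Vandenhove, "The power of counting steps in quantitative games," arXiv:2406.17482.

[7] F. Ancona and A. Bressan, "Nearly time optimal stabilizing patchy feedbacks," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 24, 2007.

[8] P. Ohlmann, "Characterizing positionality in games of infinite duration over infinite graphs," *TheoretiCS*, vol. 2, 2023.

[9] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149.
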